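\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hn}{\mathcal{H}^{n-1}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\sgn}{sgn}

\title{Boundary Input-to-state Stabilization in the Sup-norm for Parabolic PDEs with Odd Super-linear Damping in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $u_t-\Delta u=g(x,u)+f$ on a smooth bounded domain of any dimension, with Dirichlet control on an open part of the boundary and with bounded in-domain and boundary disturbances. The nonlinearity is odd in $u$ and super-linearly dissipative at infinity, and it may contain an arbitrarily strong destabilizing term. We prove that the system can be made input-to-state stable (ISS) in the spatial sup-norm if and only if, for some positive constant input, all steady states are nonnegative. When this holds, a bounded sampled-data state feedback gives linear gains and any prescribed exponential rate. When it fails, some states cannot be brought near zero by any control. If $g$ does not depend on $x$, the condition holds whenever the uncontrolled boundary is visible from one direction. For the Chafee--Infante equation on a ball of dimension $n\geq2$, actuated on a spherical cap, stabilization is possible for every destabilizing coefficient if and only if the cap contains an open hemisphere. An example shows that, for every $n\geq2$, the criterion is false without oddness. The main tool is Borsuk's theorem on odd maps.
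\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), due to Sontag \cite{Sontag}, bounds the state of a system by a decaying function of the initial state plus a function of the size of the disturbances. Its extension to PDEs with boundary disturbances is surveyed in \cite{KKbook,MP}. Zheng, Zhu and Dashkovskiy \cite{ZZD} proved ISS in the spatial sup-norm for higher dimensional parabolic equations with a monotone nonlinearity and no destabilizing term. They could admit a destabilizing term only for a linear 1-D equation, by backstepping. They left open the case of a super-linear equation with such a term, and the case of a domain of arbitrary dimension. A model with both difficulties is the Chafee--Infante, or Allen--Cahn, equation
\begin{equation}\label{CI}
u_t-\Delta u=cu-|u|^{p-1}u+f,\qquad p>1,\quad c>0,
\end{equation}
controlled from a part $\Gamma$ of the boundary. The number of unstable modes tends to infinity with $c$. At the same time, the damping limits the effect that a boundary input, however large, can have in the interior \cite{Keller,Osserman}.

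Several parts of this problem have been studied. Local boundary stabilization is treated in \cite{Barbu}, Lipschitz nonlinearities on multidimensional domains in \cite{LZHP}, and semiglobal stabilization with many in-domain actuators in \cite{Rodrigues}. For 1-D equations with super-linear damping, Karafyllis and Krstic \cite{KK} obtained global boundary stabilization for a class of plants with one unstable mode; see also \cite{XZ}. Fern\'andez-Cara and Zuazua \cite{FZ} proved global null controllability for nonlinearities of size $o(|u|\log^{3/2}|u|)$. Le~Balc'h \cite{LeBalch} treated some slightly stronger nonlinearities of one sign by first making the state nonnegative or nonpositive.

The closest work uses steady states. Coron and Tr\'elat \cite{CT} showed that a 1-D equation can be steered between any two steady states in the same connected component of the set of all steady states. They also gave conditions for this set to be connected, one of which is that the nonlinearity, assumed independent of $x$, be odd. Steering along a given path of steady states works in any dimension \cite{PZ}. Such paths, and the barriers that obstruct control, were constructed for monostable and bistable equations with constrained inputs in \cite{PTZ,RZ}. These constructions use an ordinary differential equation: either the domain is an interval, or the whole boundary is actuated and radial solutions can be used. For a general domain with partial actuation there is no such reduction, and we know of no earlier criterion for global stabilizability.

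The aim of this paper is to give such a criterion for odd nonlinearities. The comparison principle yields a necessary condition: a large constant input must be able to make every state nonnegative. We show that this condition is also sufficient. The reason is topological. Under the condition, Borsuk's theorem connects the zero state, whatever its Morse index, to a positive steady state through a continuum of steady states. An open-loop signal brings every state of a given bounded set close to that positive steady state, and finitely many local controllers then lead it along the continuum to zero.

The contributions are the following:
\begin{enumerate}[(i)]
\item a necessary and sufficient condition for boundary input-to-state stabilization in the sup-norm, for odd super-linearly dissipative nonlinearities, in any dimension and with any open actuated set (Theorem~\ref{T1});
\item two cases in which the condition holds regardless of the destabilizing coefficient: damping that violates the Keller--Osserman condition, and a visibility condition on the uncontrolled boundary when the nonlinearity is invariant in the direction of sight (Theorem~\ref{T2});
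\item an isoperimetric obstruction for \eqref{CI} with large $c$ and $n\geq2$ (Theorem~\ref{T3}), which shows that among the spherical caps of a ball the hemisphere is the exact threshold (Proposition~\ref{ball});
\item an example in each dimension $n\geq2$ showing that oddness cannot be dropped (Proposition~\ref{counter}).
\end{enumerate}

Section~\ref{S2} formulates the problem and states the main results. Section~\ref{S3} applies them to two equations. Section~\ref{S4} contains the example without oddness, and Section~\ref{S5} some concluding remarks. The main results are proved in the Appendix.

\medskip\noindent\textbf{Notations.}
$\Omega\subset\R^n$, $n\geq1$, is a bounded connected open set with smooth boundary. $\Gamma$ is a nonempty relatively open subset of $\partial\Omega$, with indicator function $\one_\Gamma$. We put $Q_T:=\Omega\times(0,T)$ and $\partial_lQ_T:=\partial\Omega\times(0,T)$. The symbol $\|\cdot\|$ denotes the $L^\infty$-norm, and $C_0(\Ob)$ is the space of continuous functions vanishing on $\partial\Omega$. The inverse of the Dirichlet operator $-\Delta$ is denoted by $\G$; it is compact from $L^\infty(\Omega)$ to $C^1(\Ob)\cap C_0(\Ob)$. The Poisson integral of $\one_\Gamma$ is denoted by $\omega$. Thus $\omega$ is harmonic, $0<\omega\leq1$, and $\omega(x)\to1$ as $x$ tends to a point of $\Gamma$. Finally, $|A|$ is Lebesgue measure, $\Hn$ is surface measure, and $\Per(A;\Omega)$ is the perimeter of $A$ relative to $\Omega$.

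\section{Problem setting and main results}\label{S2}

\subsection{Problem formulation and well-posedness}

We consider the system
\begin{equation}\label{sys}
\begin{aligned}
u_t-\Delta u&=g(x,u)+f&&\text{in }\Omega\times(0,\infty),\\
u&=\one_\Gamma v+d&&\text{on }\partial\Omega\times(0,\infty),\\
u(\cdot,0)&=u^0&&\text{in }\Omega.
\end{aligned}
\end{equation}
Here $u^0\in L^\infty(\Omega)$. The control $v$ and the disturbances $f,d$ are measurable and bounded on bounded time intervals. We use two assumptions.
\begin{enumerate}
\item[(A1)] $g$ and $\partial_\xi g$ are continuous on $\Ob\times\R$, $g(x,0)=0$, and $g(x,\xi)/\xi\to-\infty$ as $|\xi|\to\infty$, uniformly in $x$.
\item[(A2)] $g(x,-\xi)=-g(x,\xi)$ for all $x$ and $\xi$.
\end{enumerate}
They cover $g=c(x)\xi-h(x,\xi)$ with any continuous $c$ and any odd super-linear $C^1$ damping $h$. No monotonicity and no upper growth bound is imposed on $h$. For $\sigma\geq1$ we fix numbers $R_\sigma\geq R_1>0$ such that $g(x,\xi)/\xi\leq-\sigma$ whenever $|\xi|\geq R_\sigma$.

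Let $\Theta$ be the Dirichlet heat kernel of $\Omega$, and put $b:=\one_\Gamma v+d$.

\begin{definition}
A solution of \eqref{sys} is a function $u$, bounded on each $Q_T$, such that
\begin{align*}
u(x,t)={}&\int_\Omega\Theta(x,y,t)u^0(y)\,dy+\int_0^t\!\!\int_\Omega\Theta(x,y,t-s)\big(g(y,u)+f\big)\,dy\,ds\\
&-\int_0^t\!\!\int_{\partial\Omega}\partial_{\nu(y)}\Theta(x,y,t-s)\,b(y,s)\,dS(y)\,ds .
\end{align*}
\end{definition}

Solutions are continuous in $\Omega\times(0,\infty)$. No compatibility of the data is required.

\begin{proposition}\label{wp}
Assume (A1). System \eqref{sys} has a unique solution, which is nondecreasing with respect to $(u^0,f,b)$. For every $\sigma\geq1$,
\begin{equation}\label{E1}
\|u(\cdot,t)\|\leq e^{-\sigma t}\|u^0\|+R_\sigma+\|f\|_{L^\infty(Q_t)}+\|b\|_{L^\infty(\partial_lQ_t)} .
\end{equation}
If two solutions are bounded by $R$ on $Q_t$, and $|\partial_\xi g|\leq L$ for $|\xi|\leq R$, then
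\begin{equation}\label{E2}
\|(u_1-u_2)(\cdot,t)\|\leq e^{Lt}\Big(\|u_1^0-u_2^0\|+t\|f_1-f_2\|_{L^\infty(Q_t)}+\|b_1-b_2\|_{L^\infty(\partial_lQ_t)}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Truncate $g$ at a high level, so that it has a global Lipschitz constant $L'$, and add $L'u$ to both sides. The resulting nonlinearity is nondecreasing, and the kernels $\Theta$ and $-\partial_\nu\Theta$ are nonnegative. Picard iteration therefore gives existence, uniqueness and the comparison principle. On a fixed time interval, the functions $\pm(e^{-\sigma t}\|u^0\|+R_\sigma+\|f\|+\|b\|)$ are a supersolution and a subsolution. This proves \eqref{E1} and removes the truncation. The difference $u_1-u_2$ solves a linear equation with potential bounded by $L$, which gives \eqref{E2}.
\end{proof}

\subsection{Steady states and the notion of stabilizability}

\begin{definition}
A \emph{steady state of level} $s\in\R$ is a bounded function $u$ such that $u=s\omega+\G g(\cdot,u)$.
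\end{definition}

These are the stationary solutions of \eqref{sys} with $v\equiv s$ and $f=d=0$. They belong to $W^{2,q}_{\rm loc}(\Omega)$ for all $q<\infty$. If $s\geq0$, they satisfy
\begin{equation}\label{lsc}
\liminf_{\Omega\ni x\to z}u(x)\geq s\one_\Gamma(z)\qquad\text{for all }z\in\partial\Omega .
\end{equation}
Each level $s$ has a smallest steady state $U_s$, which is nondecreasing in $s$ (Lemma~\ref{L1}). Our criterion is the following condition.
\begin{enumerate}
\item[(P)] There is $M>0$ such that every steady state of level $M$ is nonnegative, that is, $U_M\geq0$.
\end{enumerate}

\begin{definition}
A \emph{sampled-data feedback} assigns to each $z\in L^\infty(\Omega)$ a time $\tau(z)\geq1$ and an input $\mathcal F(z)\in L^\infty(\Gamma\times(0,\tau(z)))$. The closed loop is defined by
\[
t_0=0,\qquad t_{k+1}=t_k+\tau(u(\cdot,t_k)),\qquad v(\cdot,t_k+\cdot)=\mathcal F(u(\cdot,t_k))\ \text{ on }(0,t_{k+1}-t_k).
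\]
The feedback is \emph{bounded} if $\sup_z\tau(z)$ and $\sup_z\|\mathcal F(z)\|$ are finite.
\end{definition}

The closed loop is well posed by Proposition~\ref{wp}. As in \cite{CLSS}, sampling allows the feedback to be discontinuous in the state.

\begin{definition}\label{defISS}
System \eqref{sys} is \emph{exponentially input-to-state stabilizable} (EISS-stabilizable) if, for every $\sigma>0$, there are a bounded sampled-data feedback and a constant $C$ such that all closed-loop solutions satisfy
\begin{equation}\label{ISS}
\sup_{x\in\Omega}|u(x,t)|\leq C\Big(e^{-\sigma t}\|u^0\|+\|f\|_{L^\infty(Q_t)}+\|d\|_{L^\infty(\partial_lQ_t)}\Big),\qquad t>0 .
\end{equation}
\end{definition}

\subsection{Main stabilization results}

The first main result characterizes stabilizability. It is proved in the Appendix, as are the next two.

\begin{theorem}\label{T1}
Assume (A1) and (A2). The following statements are equivalent.
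\begin{enumerate}[(i)]
\item Condition (P) holds.
\item System \eqref{sys} is EISS-stabilizable.
\item For $f=d=0$, every $u^0\in L^\infty(\Omega)$ can be steered exactly to zero in finite time.
\item For $f=d=0$, every $u^0\in L^\infty(\Omega)$ admits a control with $\inf_{t>0}\|u(\cdot,t)\|=0$.
\end{enumerate}
If (P) fails, there are $x_0\in\Omega$ and $\eta>0$ such that, for $f=d=0$ and $u^0\leq U_0$, every control gives $u(x_0,t)\leq-\eta$ for all $t>0$.
\end{theorem}

\begin{remark}
Any feedback that produces admissible controls and makes \eqref{sys} ISS in the sup-norm gives (iv). This includes dynamic and time-varying feedback, and nonlinear gains. Hence (P) is necessary for all of these, and the special form of the feedback in Definition~\ref{defISS} loses nothing.
\end{remark}

The second main result gives two cases in which the strength of the destabilizing term does not matter.

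\begin{theorem}\label{T2}
Assume (A1) and (A2). Condition (P) holds in each of the following cases.
\begin{enumerate}[(i)]
\item There is a unit vector $e$ such that
\begin{equation}\label{vis}
z+te\notin\Omega\qquad\text{for all }z\in\partial\Omega\setminus\Gamma\text{ and all }t>0,
\end{equation}
and $g(x,\cdot)=g(y,\cdot)$ whenever $x-y$ is parallel to $e$.
\item The set $\Gamma$ is arbitrary, and $-g(x,\xi)\leq k(\xi)$ for $\xi\geq0$, where $k$ is positive, continuous and nondecreasing on $[0,\infty)$ and
\begin{equation}\label{nKO}
\int_1^\infty\Big(\int_0^\xi k(s)\,ds\Big)^{-1/2}d\xi=\infty .
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{vis} holds on every domain if $\Gamma=\partial\Omega$. On a convex domain it holds if $\Gamma\supset\{\nu\cdot e<0\}$, where $\nu$ is the outer normal.

The third main result shows that some geometric condition is needed for power-type damping. Put
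\[
I(\Omega):=\inf\big\{\Per(A;\Omega):A\subset\Omega,\ |A|=|\Omega|/2\big\}.
\]
This number is positive by the relative isoperimetric inequality.

\begin{theorem}\label{T3}
Let $n\geq2$, $p>1$ and $g(\xi)=c\xi-|\xi|^{p-1}\xi$. Let $H\subset\R^n$ be an open set whose boundary is smooth and transversal to $\partial\Omega$, and assume that
\begin{equation}\label{iso}
\overline\Gamma\subset H,\qquad|\Omega\cap H|<|\Omega|/2,\qquad\Hn(\Omega\cap\partial H)<I(\Omega).
\end{equation}
Then (P) fails for all sufficiently large $c$.
\end{theorem}

\section{Illustrative examples}\label{S3}

\subsection{The Chafee--Infante equation on a ball}

Let $\Omega$ be the unit ball of $\R^n$, $n\geq2$. For $-1<a\leq1$, let the control act on the cap $\Gamma=\{x\in\partial\Omega:x_1<a\}$.

\begin{proposition}\label{ball}
Let $p>1$. If $a\geq0$, equation \eqref{CI} with the boundary condition of \eqref{sys} is EISS-stabilizable for every $c>0$. If $a<0$, then for all sufficiently large $c$ no feedback makes it ISS in the sup-norm.
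\end{proposition}

\begin{proof}
If $a\geq0$, then \eqref{vis} holds with $e=e_1$. Let $a<0$. Among the subsets of a ball with half its volume, a half-ball has the least relative perimeter \cite{BS,Ros}. Hence $I(\Omega)$ is the area of the equatorial disc, and \eqref{iso} holds for $H=\{x_1<a/2\}$. Both claims now follow from Theorems~\ref{T1}--\ref{T3}.
\end{proof}

\begin{remark}
The linearization of \eqref{CI} at any steady state is null controllable from every cap. The threshold at the hemisphere is therefore invisible to local analysis.
\end{remark}

\subsection{Logarithmic and power damping with a small actuator}

The super-linear example of \cite{ZZD} has the damping $u\ln(1+u^2)$. With a destabilizing term it becomes
\begin{equation}\label{log}
u_t-\Delta u=cu-u\ln(1+u^2)+f .
\end{equation}

\begin{proposition}
Equation \eqref{log} with the boundary condition of \eqref{sys} is EISS-stabilizable for all $\Omega$, $\Gamma$ and $c>0$. In contrast, if $n\geq2$, every point of $\partial\Omega$ has a neighborhood such that \eqref{CI}, actuated within this neighborhood, cannot be made ISS in the sup-norm once $c$ is large enough.
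\end{proposition}

\begin{proof}
The function $k(\xi)=1+\xi\ln(1+\xi^2)$ satisfies \eqref{nKO}, so Theorems~\ref{T2}(ii) and~\ref{T1} give the first claim. For the second, apply Theorems~\ref{T3} and~\ref{T1} with $H$ a small ball centered at the given point.
\end{proof}

The growth in \eqref{log} lies within the range of the null controllability theorem of \cite{FZ}. Condition \eqref{nKO} also allows stronger damping, such as $u\ln^2(1+u^2)$.

\section{Failure of the criterion without oddness}\label{S4}

Without (A2), the natural form of (P) is two-sided: some positive level has only nonnegative steady states, and some negative level has only nonpositive ones. In higher dimensions this is not sufficient. In the example below the control acts through a long tube. The tube transmits the symmetric part of the input and almost erases its antisymmetric part.

\begin{proposition}\label{counter}
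For every $n\geq2$ there are a smooth convex $\Omega$, an open $\Gamma\subset\partial\Omega$, and a smooth $g$ satisfying (A1) with the following properties.
\begin{enumerate}[(i)]
\item All steady states of level $1$ are nonnegative, and all those of level $-1$ are nonpositive.
\item For $f=d=0$ and some $u^0\in C_0(\Ob)$, the norm $\|u(\cdot,t)\|$ is bounded below by a positive constant that does not depend on $t$ or on the control.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $x=(x_1,x')$, and let $x^*$ be the reflection of $x$ in $\{x_n=0\}$. Let $B'$ be the unit ball of $\R^{n-1}$, and let $B'_+:=B'\cap\{x_n>0\}$. For large $\ell$, take a smooth convex $\Omega$, invariant under $x\mapsto x^*$, with
\[
[0,\ell]\times B'\subset\Omega\subset(-1,\ell+1)\times B',\qquad\Gamma:=\partial\Omega\cap\{x_1>\ell\}.
\]
Let $\varphi_1$ be the first Dirichlet eigenfunction of $B'$, with $\max\varphi_1=1$ and eigenvalue $\lambda_1$. A small neighborhood of $\overline{B'_+}$ has first eigenvalue $\mu_2^2>\lambda_1$. Let $\varphi_2$ be its first eigenfunction, normalized so that $\varphi_2\geq1$ on $B'_+$. Fix $\sqrt{\lambda_1}<\mu_1<\mu<\mu_2$, and put $\kappa:=e^{-\mu\ell}$.

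Fix a nonzero $\chi\in C_c^\infty((1,2)\times B';[0,1])$ that is even in $x_n$ and vanishes near $\{x_n=0\}$. Put $K:=\supp\chi\cap\{x_n>0\}$. We first study \eqref{sys} with the nonlinearity
\[
g_0(x,\xi):=-\xi^3+\kappa\chi(x)\big(\tanh(\xi/\eta)+\tfrac12\sgn x_n\big),
\]
where $\eta>0$ is chosen after $\ell$. It satisfies $g_0(x^*,-\xi)=-g_0(x,\xi)$. The function $Y:=\kappa(1-x_n^2)$ satisfies $0\leq Y\leq\kappa$ and $-\Delta Y=2\kappa\geq|g_0(x,\xi)+\xi^3|$.

\emph{Step 1: the target.} In $\Omega\cap\{x_n>0\}$, let $y_0>0$ solve $-\Delta y_0+y_0^3=\kappa\chi/4$ with zero boundary values. Choose $\eta$ so that $\tanh(y_0/\eta)\geq3/4$ on $K$. Then $y_0$ is a subsolution, and $1$ is a supersolution, of
\[
-\Delta y+y^3=\kappa\chi\big(\tanh(y/\eta)-\tfrac12\big).
\]
So there is a solution $y\geq y_0$ with zero boundary values. The odd extension $u_*$ of $-y$ is a smooth steady state of level $0$ for $g_0$. It is negative on $K$, and $|u_*|\leq Y$ by comparison for the monotone operator $u\mapsto-\Delta u+u^3$.

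\emph{Step 2: the steady states of level $\pm1$.} Put $\delta:=\min\{1,(\mu_1^2-\lambda_1)^{1/2}\}$ and
\[
Z:=\delta\varphi_1(x')\,\frac{\max\{\sinh\mu_1x_1,0\}}{\sinh\mu_1(\ell+1)} .
\]
Then $-\Delta Z+Z^3\leq0$ weakly in $\Omega$, and $Z\leq\one_\Gamma$ on $\partial\Omega$. Hence every steady state $u$ of level $1$ satisfies $u\geq Z-Y$. On $\supp\chi$ we have $Z\geq c_1e^{-\mu_1\ell}$, with $c_1>0$ independent of $\ell$ and $\eta$. For large $\ell$ it follows that $u\geq\kappa\geq u_*$ on $\supp\chi$. Outside $\supp\chi$ both functions solve $\Delta u=u^3$, so $u\geq u_*$ in $\Omega$. By the symmetry $u\mapsto-u(x^*)$, every steady state of level $-1$ lies below $u_*$.

\emph{Step 3: an inequality that no control can reverse.} Let $Y_1$ solve $-\Delta Y_1+12Y_1=\chi$ in $(0,3)\times B'_+$ with zero boundary values, and extend it by zero. It does not depend on $\ell$, it is positive on $K$, and $0\leq\kappa Y_1\leq Y$. Let $u$ be the solution with initial state $\kappa Y_1$ and an arbitrary control.

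The function $\sqrt2/(\ell-x_1)+Y$ is a supersolution in $\Omega\cap\{x_1<\ell\}$, and its negative is a subsolution. Hence $|u|\leq2$ for $x_1\leq\ell-1$. In $D:=\Omega\cap\{x_1<\ell-1,\ x_n>0\}$, the function $w(x,t):=u(x,t)-u(x^*,t)$ therefore solves
\begin{equation}\label{weq}
w_t-\Delta w+qw=\kappa\chi(\beta w+1),\qquad0\leq q\leq12,\quad0\leq\beta\leq1/\eta .
\end{equation}
It satisfies $w\geq-4$ on $\{x_1=\ell-1\}$ and $w=0$ on the rest of $\partial D$. Define
\[
\underline w:=\kappa Y_1-4\varphi_2(x')e^{-\mu_2(\ell-1-x_1)} .
\]
The subtracted term is positive and harmonic, so $-\Delta\underline w+q\underline w\leq\kappa\chi$ weakly in $D$. Since $\mu<\mu_2$, we have $\underline w\geq0$ on $K$ for large $\ell$. Thus $\underline w$ is a subsolution of the linear equation \eqref{weq}, and it lies below $w$ on the parabolic boundary. We conclude that $w\geq0$ on $K$ for all $t$. On the other hand, $u_*(x)-u_*(x^*)=2u_*(x)<0$ on $K$. Hence $\|u(\cdot,t)-u_*\|\geq\max_K|u_*|>0$.

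To finish, take $u-u_*$ as the new state and put $g(x,\xi):=g_0(x,u_*(x)+\xi)-g_0(x,u_*(x))$.
\end{proof}

\section{Concluding remarks}\label{S5}

For odd super-linear damping and Dirichlet actuation, the problem raised in \cite{ZZD} has an exact answer in every dimension. ISS in the sup-norm can be achieved precisely when a constant input can force all steady states to be nonnegative. For the Chafee--Infante equation this depends on the position and size of the actuator.

Our feedback uses the full state and is discontinuous. Its constants come from a compactness argument and are not explicit. A constructive design under (P) would be useful. It also remains open to find a criterion without oddness when $n\geq2$, and to describe all pairs $(\Omega,\Gamma)$ for which \eqref{CI} is stabilizable for every $c$. Robin actuation, and super-linear sources that cause blow-up, are not covered here.

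\appendix
\section{Proofs of main results}

We begin with three lemmas. The first collects standard facts about monotone iteration \cite{Sattinger} and the maximum principle.

\begin{lemma}\label{L1}
Assume (A1).
\begin{enumerate}[(i)]
\item Each level $s$ has a smallest steady state $U_s$. It is nondecreasing in $s$, and $\|U_s\|\leq\max\{R_1,|s|\}$. In particular, $U_s\geq-R_1$ for $s\geq0$.
\item Let $R\geq\max\{R_1,|s|\}$, and let $\underline u$ be the solution with $u^0\equiv-R$, $v\equiv s$ and $f=d=0$. Then $\underline u(\cdot,t)$ increases to $U_s$. For $t>0$ the difference $U_s-\underline u(\cdot,t)$ vanishes on $\partial\Omega$, and it tends to zero in $C^1(\Ob)$.
\item Let $L\geq0$, and let $Z\in W^{2,n}_{\rm loc}(\Omega)$ satisfy $Z\geq0$, $Z\not\equiv0$ and $-\Delta Z+LZ\geq0$. Then $Z\geq c_1\dist(\cdot,\partial\Omega)$ for some $c_1>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
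Let $u$ be a steady state of level $s$. Comparison with $\pm(\max\{R_1,|s|\}+e^{-t}\|u\|)$ gives $\|u\|\leq\max\{R_1,|s|\}$. The constant $-R$ is a subsolution, so $\underline u$ is nondecreasing in $t$. It is bounded, and it stays below every steady state of level $s$.

The function $\underline u-s\omega$ solves a heat equation with bounded source and zero boundary values. It is therefore bounded in $C^{1,1/2}(\Ob)$ for $t\geq1$, and so converges in $C^1(\Ob)$. The limit of $\underline u$ is a steady state, hence the smallest one. Monotonicity in $s$ follows by comparison. This proves (i) and (ii).

In (iii), $Z>0$ by the strong maximum principle. Remove a closed ball from $\Omega$. On the remaining set, $Z$ dominates a small multiple of the solution of $-\Delta y+Ly=0$ that equals $1$ on the sphere and $0$ on $\partial\Omega$. Hopf's lemma for $y$ gives the claim.
\end{proof}

The next lemma is the main step. It uses the continuation argument of Leray--Schauder and Rabinowitz \cite{Rabinowitz}, together with Borsuk's theorem in the following form \cite{Deimling}. If $O$ is a bounded symmetric open neighborhood of $0$ in a Banach space, and $F$ is an odd compact perturbation of the identity with no zero on $\partial O$, then $\deg(F,O,0)$ is odd.

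\begin{lemma}\label{L2}
Assume (A1) and (A2), and suppose that $U:=U_M\geq0$ for some $M>0$. Then $0$ and $U$ lie in a connected subset of $L^\infty(\Omega)$ that consists of steady states $u$ with levels in $[-M,M]$ and $|u|\leq U$.
\end{lemma}

\begin{proof}
Let $\tilde g(x,\xi):=g(x,\max\{-U(x),\min\{\xi,U(x)\}\})$. This function is bounded, and it is odd and Lipschitz in $\xi$. On $[-M,M]\times C_0(\Ob)$ define
\[
F(s,y):=y-\G\tilde g(\cdot,s\omega+y).
\]
Then $F$ is a compact perturbation of the identity, and $F(-s,-y)=-F(s,y)$. Its zero set $\mathcal Z$ is compact and symmetric, and contains $(0,0)$.

Let $(s,y)\in\mathcal Z$ and $u:=s\omega+y$. On the open set $\{u>U\}$ the function $u-U$ is harmonic. Moreover $u-U\in(s-M)\omega+C_0(\Ob)$, so its upper limit on $\partial\Omega$ is nonpositive. Hence $u\leq U$. Since $-U$ is a steady state of level $-M$, the same argument gives $u\geq-U$. The truncation is therefore inactive, and $u$ is a steady state of level $s$.

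If $s=M$, the minimality of $U$ forces $u=U$. Thus $P:=(M,U-M\omega)$ and $-P$ are the only points of $\mathcal Z$ with $|s|=M$. It suffices to show that the component of $(0,0)$ in $\mathcal Z$ contains $P$.

Suppose that it does not. By symmetry it does not contain $-P$ either. In a compact metric space, the component of a point is the intersection of the open and closed sets that contain the point. So there is a relatively open and closed set $\mathcal Z_0\subset\mathcal Z$ that contains $(0,0)$ and neither of $\pm P$. Replacing it by $\mathcal Z_0\cap(-\mathcal Z_0)$, we may assume that it is symmetric.

For small $r>0$, the open $r$-neighborhood $O$ of $\mathcal Z_0$ in $\R\times C_0(\Ob)$ is bounded and symmetric, its closure lies in $\{|s|<M\}$, and $\partial O\cap\mathcal Z=\emptyset$. Put $O_s:=\{y:(s,y)\in O\}$. By homotopy invariance, $\deg(F(s,\cdot),O_s,0)$ does not depend on $s$. For $s=0$ it is odd, by Borsuk's theorem. For $s=M$ it is zero, since $O_M$ is empty. This is a contradiction.
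\end{proof}

For the third lemma, push a small part of $\Gamma$ outward. This gives a smooth domain $\widetilde\Omega\supset\Omega$ with $\partial\Omega\setminus\Gamma\subset\partial\widetilde\Omega$, and a ball $B_0$ whose closure lies in $\widetilde\Omega\setminus\Ob$. We use two results of Fursikov and Imanuvilov \cite{FI}; for the first, see also \cite{FZ}.
\begin{enumerate}
\item[(F1)] For every $L$ there is $C_L$ with the following property. If $\|a\|_{L^\infty(\widetilde\Omega\times(0,1))}\leq L$ and $z^0\in L^2(\widetilde\Omega)$, there is $\zeta$ with $\|\zeta\|_{L^2(B_0\times(0,1))}\leq C_L\|z^0\|_{L^2}$ such that the solution of $z_t-\Delta z=az+\one_{B_0}\zeta$, with zero boundary values and $z(\cdot,0)=z^0$, satisfies $z(\cdot,1)=0$.
\item[(F2)] There is a function $\psi$, of class $C^2$ on the closure of $\widetilde\Omega$, that is positive in $\widetilde\Omega$, vanishes on $\partial\widetilde\Omega$, and has no critical point outside $B_0$.
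\end{enumerate}

\begin{lemma}\label{L3}
Assume (A1), and let $f=d=0$.
\begin{enumerate}[(i)]
\item For all $R,\theta>0$ there are $\delta\in(0,1]$ and $C_*>0$ with the following property. For every steady state $\bar u$ of level $s$ with $\|\bar u\|,|s|\leq R$, there is a linear operator $K:L^\infty(\Omega)\to L^\infty(\Gamma\times(0,1))$ of norm at most $C_*$ such that the control $v=s+K(u^0-\bar u)$ gives
\[
\|u(\cdot,1)-\bar u\|\leq\theta\|u^0-\bar u\|\qquad\text{whenever }\|u^0-\bar u\|\leq\delta .
\]
\item Every $u^0$ of sufficiently small norm can be steered to zero at time $1$ by a bounded control.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\|a\|_{L^\infty(Q_1)}\leq L$ and $z^0\in L^\infty(\Omega)$. Extend both by zero, and let $\zeta$ and $z$ be as in (F1). The kernel of $\partial_t-\Delta-a$ is at most $e^L$ times the Gaussian kernel, and $\dist(B_0,\Omega)>0$. Hence
\begin{equation}\label{zb}
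|z|\leq C_*\|z^0\|\qquad\text{on }\Ob\times(0,1],
\end{equation}
where $C_*$ depends only on $L$ and the domains. The function $z$ is continuous on this set, and its trace on $\partial\Omega$ vanishes outside $\Gamma$. The trace is therefore a bounded boundary control that steers $z^0$ to zero for $z_t-\Delta z=az$ in $\Omega$. If $\zeta$ is chosen with least $L^2$-norm, the trace depends linearly on $z^0$.

(i) Take $a=\partial_\xi g(\cdot,\bar u)$ and $z^0=u^0-\bar u$, and let $Kz^0$ be the trace just described. Suppose that $\|z^0\|\leq1$. By \eqref{E1} and \eqref{E2}, the function $w:=u-\bar u$ satisfies $|w|\leq C\|z^0\|$ in $Q_1$. The difference $w-z$ has zero initial and boundary values, and
\[
(\partial_t-\Delta-a)(w-z)=g(x,\bar u+w)-g(x,\bar u)-aw .
\]
The right-hand side is $o(\|z^0\|)$ uniformly in $x$, $t$ and $\bar u$, because $\partial_\xi g$ is uniformly continuous on compact sets. Since $z(\cdot,1)=0$, the claim follows.

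(ii) We use the fixed point argument of \cite{FZ}. Let $L$ bound $|\partial_\xi g|$ for $|\xi|\leq1$, and suppose that $C_*\|u^0\|\leq1$. Put $\mathcal B:=\{w\in L^2(Q_1):|w|\leq1\}$. For $w\in\mathcal B$ let $a_w:=\int_0^1\partial_\xi g(x,rw)\,dr$. Let $\Lambda(w)$ be the set of restrictions to $Q_1$ of all $z$ as in (F1), with $a=a_w$ and $z^0=u^0$.

The sets $\Lambda(w)$ are nonempty and convex. By \eqref{zb} and the energy estimate, they lie in a fixed compact subset of $\mathcal B$. The graph of $\Lambda$ is closed, because along a subsequence the potentials converge boundedly almost everywhere and the controls $\zeta$ converge weakly. Kakutani's theorem gives $w\in\Lambda(w)$. Since $a_ww=g(x,w)$, the trace of $w$ is the required control.
\end{proof}

\paragraph{Proof of Theorem~\ref{T1}.}

\emph{Step 1: the obstruction, and (iv)$\Rightarrow$(i).}
Let $L$ bound $|\partial_\xi g|$ for $|\xi|\leq1$. Let $Z\in\omega+C_0(\Ob)$ solve $-\Delta Z+LZ=0$; then $0<Z\leq1$. By Lemma~\ref{L1}(iii), there is $\eta\in(0,1]$ such that $Y:=Z-2L\eta\,\G1\geq0$.

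Suppose that $M\geq1$ and $U_M\geq-\eta$. On the open set $\{U_M<Y\}$ we have $-\eta\leq U_M<1$, and hence
\[
(-\Delta+L)U_M=g(x,U_M)+LU_M\geq-2L\eta\geq(-\Delta+L)Y .
\]
Also $U_M-Y\in(M-1)\omega+C_0(\Ob)$. By the maximum principle this open set is empty, so $U_M\geq0$.

Therefore, if (P) fails, the sets $\{U_M\leq-\eta\}$ are nonempty for all $M\geq1$. They are compact by \eqref{lsc}, and they decrease as $M$ grows. Let $x_0$ be a common point. Given $u^0\leq U_0$, a control $v$ and a time $t$, choose $M\geq1$ with $v\leq M$ on $\Gamma\times(0,t)$. Comparison gives $u(x_0,t)\leq U_M(x_0)\leq-\eta$. This proves the last assertion of the theorem, and (iv)$\Rightarrow$(i).

\emph{Step 2: a chain of steady states.}
Assume (P), and put $U:=U_M\geq0$. To prove (ii) we may take $\sigma\geq2$, so that $\theta:=e^{-\sigma}\leq1/4$. Let $\delta$ and $C_*$ be given by Lemma~\ref{L3}(i) for this $\theta$ and the bound $\max\{R_1,M\}$. Any two points of a connected metric space are joined by a finite chain with arbitrarily short steps. Lemma~\ref{L2} thus provides steady states $\bar u_j$ of levels $s_j\in[-M,M]$, with $|\bar u_j|\leq U$, such that
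\[
\bar u_0=0,\quad s_0=0,\quad\bar u_N=U,\qquad\|\bar u_j-\bar u_{j-1}\|\leq\delta/2\quad(1\leq j\leq N).
\]
Let $K_j$ be the corresponding operators from Lemma~\ref{L3}(i). Put $V:=M+C_*$ and $R:=R_\sigma+V+2$.

\emph{Step 3: a reset signal.}
Let $\underline u$ be the undisturbed solution with $u^0\equiv-R$ and $v\equiv M$. By \eqref{lsc} we have $U\not\equiv0$, so Lemma~\ref{L1}(iii) gives $U\geq c_1\dist(\cdot,\partial\Omega)$. By Lemma~\ref{L1}(ii), there is $T\geq1$ with
\[
\underline u(\cdot,T)\geq0,\qquad\|\underline u(\cdot,T)-U\|\leq\delta/2 .
\]
The \emph{reset signal} is $v=-M$ on $(0,T)$, followed by $v=M$ on $(T,2T)$. Apply it, without disturbances, to any $u^0$ with $\|u^0\|\leq R$. By oddness, $-\underline u$ is the solution with initial state $R$ and input $-M$. Comparison therefore gives
\[
-R\leq u(\cdot,T)\leq-\underline u(\cdot,T)\leq0\leq U .
\]
A second comparison gives $\underline u(\cdot,T)\leq u(\cdot,2T)\leq U$. Hence $\|u(\cdot,2T)-U\|\leq\delta/2$.

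\emph{Step 4: the feedback.}
Let $z$ be the sampled state. If $\|z-\bar u_j\|\leq\delta$ for some $j$, call the least such $j$ the \emph{index} of $z$, and put
\[
\tau(z):=1,\qquad\mathcal F(z):=s_j+K_j(z-\bar u_j).
\]
If $z$ has no index, put $\tau(z):=2T$ and let $\mathcal F(z)$ be the reset signal. In all cases $\|\mathcal F(z)\|\leq V$.

\emph{Step 5: the ISS estimate.}
By causality we may assume that $f$ and $d$ are bounded for all time. Put $\eps:=\|f\|+\|d\|$. By \eqref{E1},
\begin{equation}\label{crude}
\|u(\cdot,t)\|\leq e^{-\sigma t}\|u^0\|+R_\sigma+V+\eps .
\end{equation}
By \eqref{E1} and \eqref{E2}, there is $C_1$ with the following property. If $\eps\leq1$ and a sample has norm at most $R$, then the disturbances change the next sample by at most $C_1\eps$. Put $\eps_0:=\min\{1,\delta/(4C_1)\}$. If $\eps\geq\eps_0$, then \eqref{crude} already implies \eqref{ISS}.

Let $\eps<\eps_0$. By \eqref{crude}, $\|u(\cdot,t)\|\leq R$ for $t\geq\bar t:=\sigma^{-1}\log\max\{1,\|u^0\|\}$. Let $z$ be a sample taken at a time $\geq\bar t$, and let $z'$ be the next one. There are three cases.
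\begin{itemize}
\item If $z$ has no index, then $\|z'-\bar u_N\|\leq\delta/2+\delta/4$. So $z'$ has an index.
\item If $z$ has index $j\geq1$, then $\|z'-\bar u_{j-1}\|\leq\theta\delta+\delta/4+\delta/2\leq\delta$. So $z'$ has index at most $j-1$.
\item If $z$ has index $0$, then $\|z'\|\leq e^{-\sigma}\|z\|+C_1\eps\leq\delta$. So $z'$ has index $0$.
\end{itemize}
Hence the index is $0$ from some sampling time $t_*\leq\bar t+4T+N$ on. Iterating the last case, and using \eqref{E2} between samples, we get
\begin{equation}\label{late}
\|u(\cdot,t)\|\leq C\big(e^{-\sigma(t-t_*)}\|u(\cdot,t_*)\|+\eps\big),\qquad t\geq t_* .
\end{equation}
If $\|u^0\|\leq\delta$, we can take $t_*=0$, and \eqref{late} is \eqref{ISS}. If $\|u^0\|>\delta$, then $e^{\sigma t_*}\leq\delta^{-1}e^{\sigma(4T+N)}\|u^0\|$. For $t\geq t_*$, estimate \eqref{ISS} then follows from \eqref{late}, since $\|u(\cdot,t_*)\|\leq1$. For $t\leq t_*$ it follows from \eqref{crude}, since $R_\sigma+V\leq Re^{\sigma t_*}e^{-\sigma t}$. This proves (i)$\Rightarrow$(ii).

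Finally, (ii) and Lemma~\ref{L3}(ii) give (iii), and (iii) clearly gives (iv).\hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{T2}.}

We first prove (i). We use moving planes with the maximum principle for sets of small measure, as in \cite{BN}, but we compare the solution with the \emph{negative} of its reflection.

Assume that $e=e_1$. Fix $M>R_1$ and put $U:=U_M$, so that $U\geq-R_1$. For $\lambda\in\R$, let $x^\lambda$ be the reflection of $x$ in the plane $\{x_1=\lambda\}$, and define
\[
D_\lambda:=\{x\in\Omega:x^\lambda\in\Omega\},\qquad W_\lambda(x):=U(x)+U(x^\lambda)\quad(x\in D_\lambda).
\]
By oddness and the invariance of $g$, we have $-\Delta W_\lambda=g(x,U(x))-g(x,-U(x^\lambda))$. Hence $|\Delta W_\lambda|\leq L|W_\lambda|$, with $L$ independent of $\lambda$. On $\Omega\cap\{x_1=\lambda\}$ we have $W_\lambda=2U$. It therefore suffices to prove that $W_\lambda\geq0$ for all $\lambda$.

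\emph{Step 1: boundary values.}
Let $z\in\partial D_\lambda$, and let $m(z)$ be the lower limit of $W_\lambda$ at $z$. Both $z$ and $z^\lambda$ lie in $\Ob$, at least one of them lies on $\partial\Omega$, and $m(z)=m(z^\lambda)$. Suppose that $z\in\partial\Omega$. By \eqref{lsc}, there are three cases.
\begin{enumerate}[(a)]
\item If $z\in\Gamma$, then $m(z)\geq M-R_1>0$.
\item If $z\notin\Gamma$ and $z^\lambda\in\partial\Omega$, then $m(z)\geq0$.
\item If $z\notin\Gamma$ and $z^\lambda\in\Omega$, then $m(z)\geq U(z^\lambda)$. In this case \eqref{vis} shows that $(z^\lambda)_1<\lambda$.
\end{enumerate}
The set $D_\lambda$ is empty when $\lambda$ is very negative. Define
\[
\lambda_*:=\sup\{\lambda:W_\mu\geq0\text{ in }D_\mu\text{ for all }\mu\leq\lambda\},
\]
and suppose that $\lambda_*<\infty$. By continuity, $W_{\lambda_*}\geq0$ in $D_{\lambda_*}$. Also $U\geq0$ in $\Omega\cap\{x_1\leq\lambda_*\}$.

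\emph{Step 2: strict positivity at $\lambda_*$.}
Start at any point of $\Omega\cap\{x_1<\lambda_*\}$ and move in the direction $-e_1$. By \eqref{vis}, the first boundary point reached lies in $\Gamma$, and $U>0$ near that point. The strong maximum principle thus gives $U>0$ in $\Omega\cap\{x_1<\lambda_*\}$.

Next, start at any point of $D_{\lambda_*}$ and move in the direction $-e_1$ up to the first point $y\in\partial D_{\lambda_*}$. If $y\in\partial\Omega$, then $y\in\Gamma$ by \eqref{vis}, and $m(y)>0$ by (a). If $y\in\Omega$, then $z:=y^{\lambda_*}$ lies on $\partial\Omega$, and $m(y)=m(z)>0$ by (a) or (c). So $W_{\lambda_*}$ does not vanish identically on any component of $D_{\lambda_*}$. By the strong maximum principle, $W_{\lambda_*}>0$ in $D_{\lambda_*}$.

Put $N_\mu:=\{x\in D_\mu:W_\mu(x)<0\}$. Almost every $x\in\Omega$ satisfies either $x\in D_{\lambda_*}$ or $x^{\lambda_*}\notin\Ob$. In both cases $x\notin N_\mu$ for $\mu$ close to $\lambda_*$. By dominated convergence, $|N_\mu|\to0$ as $\mu\to\lambda_*$.

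\emph{Step 3: moving past $\lambda_*$.}
For $\lambda>\lambda_*$, let $A\geq0$ be the least number such that $W_\mu\geq-A$ in $D_\mu$ for all $\mu\leq\lambda$. Since $W_\mu=2U$ on the plane $\{x_1=\mu\}$, we have $U\geq-A/2$ in $\Omega\cap\{x_1\leq\lambda\}$. By (a)--(c), for $\mu\leq\lambda$ the lower limit of $W_\mu$ on $\partial N_\mu$ is at least $-A/2$. The Alexandrov--Bakelman--Pucci estimate \cite[Theorem 9.1]{GT} gives, whenever $N_\mu$ is nonempty,
\[
\sup_{N_\mu}(-W_\mu)\leq\frac A2+C\|\Delta W_\mu\|_{L^n(N_\mu)}\leq\frac A2+CL|N_\mu|^{1/n}A .
\]
Here $C$ depends only on $n$ and the diameter of $\Omega$. For $\lambda$ close to $\lambda_*$ this yields $A\leq3A/4$. Hence $A=0$, which contradicts the definition of $\lambda_*$. This proves (i).

We now prove (ii). Adding a constant to $k$ does not affect \eqref{nKO}. We may therefore assume that $-g(x,\xi)\leq k(\xi+R_1)$ for all $\xi\geq-R_1$. Then $V_M:=U_M+R_1$ is nonnegative and satisfies $\Delta V_M\leq k(V_M)$.

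Let $\psi$ be as in (F2). For large $\lambda$, the function $\psi_1:=e^{\lambda\psi}-1$ satisfies $|\nabla\psi_1|\geq1$ and $\Delta\psi_1\geq0$ on $\Ob$. It is positive in $\Omega$ and vanishes on $\partial\Omega\setminus\Gamma$. For $A>0$, let $\phi$ solve
\[
\phi''=k(\phi),\qquad\phi(0)=0,\qquad\phi'(0)=A .
\]
Since $(\phi')^2=A^2+2\int_0^\phi k$, condition \eqref{nKO} shows that $\phi$ exists on $[0,\infty)$. Moreover $\phi(t)\geq At$ and $\Delta(\phi\circ\psi_1)\geq k(\phi\circ\psi_1)$. If $M\geq\max_{\Ob}\phi\circ\psi_1$, then \eqref{lsc} and the maximum principle give $V_M\geq\phi\circ\psi_1\geq A\psi_1$. Hence $U_M(x)\to\infty$ as $M\to\infty$, for every $x\in\Omega$. If (P) failed, this would contradict the existence of the point $x_0$ in Step~1 of the proof of Theorem~\ref{T1}.\hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{T3}.}

We construct a subsolution that is positive somewhere and arbitrarily negative on $\Gamma$. It comes from a constrained minimization of the Modica--Mortola energy, in the spirit of \cite{Modica,KS,ORS}.

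Divide $u$ by $c^{1/(p-1)}$ and put $\eps:=c^{-1/2}$. The stationary equation becomes
\begin{equation}\label{AC}
\eps^2\Delta y+k(y)=0,\qquad k(y):=y-|y|^{p-1}y .
\end{equation}
Let $W(y):=\int_y^1k$. This function is even and nonnegative, and it vanishes only at $\pm1$. Put $\Phi(y):=\int_0^y\sqrt{2W}$ and $\gamma:=\Phi(1)$.

Let $\rho$ be a smooth function that is negative in $H$, positive outside $\overline H$, and equal to the signed distance from $\partial H$ near $\partial H\cap\Ob$. Choose $r>0$ with $\overline\Gamma\subset\{\rho<-3r\}$, and put $S:=\partial\Omega\cap\{\rho>0\}$. Let $\mathcal A$ be the set of $y\in H^1(\Omega)\cap L^{p+1}(\Omega)$ such that
\[
y\leq1\text{ in }\Omega,\qquad y\leq-1\text{ in }\Omega\cap\{\rho<-r\},\qquad y\leq0\text{ on }\partial\Omega,\qquad y=0\text{ on }S,\qquad\int_\Omega y\geq0 .
\]
This set is closed and convex, and Step~1 shows that it is nonempty. By the direct method, the functional
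\[
J_\eps(y):=\int_\Omega\Big(\frac\eps2|\nabla y|^2+\frac1\eps W(y)+\eps y\Big)dx
\]
has a minimizer $y_\eps$ in $\mathcal A$. For small $\eps$, the function $W(y)/\eps+\eps y$ is strictly decreasing on $(-\infty,-2]$. Since $\max\{y_\eps,-2\}\in\mathcal A$, it follows that $y_\eps\geq-2$.

\emph{Step 1: an upper bound.}
The infimum of $\int_\R(\frac12(q')^2+W(q))$ over profiles from $-1$ to $1$ is $2\gamma$. Given $\eta>0$, choose an odd nondecreasing Lipschitz profile $q$, equal to $\pm1$ outside a bounded interval, whose energy is at most $2(\gamma+\eta)$. For small $\eps$ the function
\[
q\big(\rho(x)/\eps\big)\,q\big(\dist(x,S)/\eps\big)
\]
belongs to $\mathcal A$; its integral tends to $|\Omega|-2|\Omega\cap H|>0$.

By transversality, the points within distance $O(\eps)$ of both $\partial H$ and $\partial\Omega$ form a set of measure $O(\eps^2)$. This set contributes $O(\eps)$ to the energy. Elsewhere at most one of the two factors varies. The first gives a full transition along $\Omega\cap\partial H$, and the second gives half a transition along $S$. Using the coarea formula and letting $\eta\to0$, we get
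\begin{equation}\label{up}
\limsup_{\eps\to0}J_\eps(y_\eps)\leq2\gamma\Hn(\Omega\cap\partial H)+\gamma\Hn(S).
\end{equation}

\emph{Step 2: the integral constraint is inactive.}
Suppose that $\int_\Omega y_\eps=0$ along a sequence $\eps\to0$. Put $w_\eps:=\Phi(\max\{y_\eps,-1\})$. By Young's inequality,
\[
\int_\Omega|\nabla w_\eps|\leq J_\eps(y_\eps),
\]
and \eqref{up} also gives $\int_\Omega W(y_\eps)\to0$. By compactness in $BV$, a subsequence of $y_\eps$ converges in $L^1$ to $1-2\cdot\one_A$ for some set $A$ of finite perimeter. Its integral vanishes, so $|A|=|\Omega|/2$.

Since $w_\eps=0$ on $S$, we may extend $w_\eps$ by zero to the open set $\Omega\cup\{\rho>0\}$ without changing its total variation. The limit takes the values $\pm\gamma$ in $\Omega$ and $0$ outside $\Omega$. It has a jump of size $2\gamma$ across the boundary of $A$ in $\Omega$, and a jump of size $\gamma$ across $S$. By lower semicontinuity of the total variation,
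\[
\liminf J_\eps(y_\eps)\geq2\gamma\Per(A;\Omega)+\gamma\Hn(S)\geq2\gamma I(\Omega)+\gamma\Hn(S).
\]
This contradicts \eqref{up} and \eqref{iso}.

Hence $\int_\Omega y_\eps>0$ for all small $\eps$. In particular, $y_\eps>0$ on a set $E$ of positive measure, and $E\subset\{\rho\geq-r\}$. The other interior constraints are upper bounds. So $y_\eps-t\phi\in\mathcal A$ for every nonnegative $\phi\in C_c^\infty(\Omega)$ and all small $t>0$. It follows that
\begin{equation}\label{sub}
\eps^2\Delta y_\eps+k(y_\eps)\geq\eps^2\qquad\text{weakly in }\Omega .
\end{equation}

\emph{Step 3: arbitrarily large inputs.}
Choose a smooth function $z\geq0$ on $(-2r,\infty)$ that vanishes on $[-r,\infty)$ and equals $(t+2r)^{-2/(p-1)}$ near $t=-2r$. In $\Omega':=\Omega\cap\{\rho>-2r\}$ we have $\Delta(z\circ\rho)\leq C_2(1+(z\circ\rho)^p)$ for some $C_2>0$. Thus $Z:=(z\circ\rho)/C_2$ satisfies $\Delta Z\leq1+C_2^pZ^p$.

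Where $Z>0$ we have $y_\eps\leq-1$, and so
\[
k(y_\eps-Z)-k(y_\eps)\geq(1+Z)^p-1-Z\geq c_pZ^p,
\]
with $c_p>0$ depending only on $p$. By \eqref{sub}, $y_\eps-Z$ is a weak subsolution of \eqref{AC} in $\Omega'$ as soon as $\eps^2C_2^p\leq c_p$. It tends to $-\infty$ as $\rho\downarrow-2r$.

For $M\geq1$, the constant $-M$ is also a subsolution. Let $\underline y$ equal $\max\{y_\eps-Z,-M\}$ in $\Omega'$ and $-M$ in $\Omega\setminus\Omega'$. Then $\underline y$ is a bounded weak subsolution in $H^1(\Omega)$. It satisfies $\underline y\leq1$ in $\Omega$, $\underline y\leq-M\one_\Gamma$ on $\partial\Omega$, and $\underline y>0$ on $E$. Monotone iteration between $\underline y$ and the supersolution $1$ gives a steady state of \eqref{AC} of level $-M$ that is positive on $E$. Its negative is a steady state of level $M$ that is negative on $E$.

The smallness required of $\eps$ does not depend on $M$. So for large $c$ the function $U_s$ is negative somewhere for all large $s$, and hence, by monotonicity in $s$, for all $s>0$. Thus (P) fails.\hfill$\blacksquare$

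\end{document}
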